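# Sharp Limits on the Local Convergence Rate of Velocity-Free Attitude Stabilization with Gain Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benziane, Benallegue, Chitour and Tayebi stabilize a rigid body from vector measurements with first-order filters whose gain matrices are tuned numerically. We study the supremum $\sigma^*$ of the local exponential rate over all such tunings, for a given inertia $J$ and proportional gain $W$, when fixed linear combinations of the measurements may be filtered. Let $\nu_1\le\nu_2\le\nu_3$ be the undamped frequencies. We prove that $\sigma^*$ never exceeds the positive root of $\det(W+\sigma^2J)=64\det W$, and we determine exactly when it equals this root. It does whenever $\nu_3\le3\nu_1$. For every body, $\sqrt3\,\nu_1\le\sigma^*\le\cot(\pi/14)\,\nu_1$, and both constants are sharp. Explicit scalar gains always reach $3\nu_1/4$, so gain matrices improve the rate by a factor smaller than $5.85$. In an example the factor exceeds $2.3$.

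## I. Introduction

A rigid body can be stabilized without gyroscopes and without reconstructing its attitude. Tayebi, Roberts and Benallegue [2] did so by feeding vector measurements to an auxiliary quaternion system. Benziane, Benallegue, Chitour and Tayebi [1] use instead one linear filter per vector, with matrix gains. They prove almost global asymptotic stability, select the gains by nonlinear optimization of an integral criterion, and report a large improvement in simulation. Later work has reached global stability by hybrid feedback [3] and has treated networks of bodies [4]. To our knowledge, the best convergence rate that such gains can deliver has not been determined.

The closest results come from vibration theory. The optimal decay rate under viscous damping was studied by Cox [5] and by Freitas and Lancaster [6]. In that setting the product of the poles is fixed, so the rate is at most the geometric mean of the undamped frequencies. For one oscillator with one first-order filter, the critical tuning is known to have a triple pole at $\sqrt3$ times the undamped frequency (see [7]). Multiple poles are also known to be optimal for polynomial families with one affine constraint [8]. These results do not cover the controller of [1], where any number of filters couple the three axes and the product of the poles is free.

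The contributions of this paper are: (a) an upper bound on the rate, valid for any number of vectors and all gain matrices, which also covers [2] and survives the addition of a gyroscope term with symmetric positive semidefinite gain; (b) an explicit third-order filter that attains the determinant bound of the abstract, with a necessary and sufficient condition for that bound to be the optimum; (c) the sharp constants $\sqrt3$ and $\cot(\pi/14)$; (d) a comparison with scalar gains. The main tool is Pontryagin's invariant subspace theorem, whose use for damped oscillations goes back to Krein and Langer [9].

All results concern the asymptotic rate at the target, not the integral criterion of [1]. When the condition in (b) fails, we bound $\sigma^*$ from both sides but do not compute it.

## II. Notations and Problem Formulation

### A. Notations

We write $S(x)y=x\times y$. The conjugate transpose of $X$ is $X^*$, and $\preceq$ is the usual order on Hermitian matrices. The singular values of $T$ are $h_1(T)\ge h_2(T)\ge\cdots$. A *unit triangular* matrix is lower triangular with ones on the diagonal. The *rate* of a linear system is $\min(-\operatorname{Re}\lambda)$ over its eigenvalues $\lambda$.

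### B. Problem formulation

The body obeys $\dot R=RS(\omega)$ and $J\dot\omega=-S(\omega)J\omega+\tau$. The measurements are $b_i=R^Tr_i$, $1\le i\le n$, with $r_i$ constant. As in [1], a change of variables reduces the target to $R=I$. The controller of [1] is then

$$
\dot{\hat b}_i=A_i(b_i-\hat b_i),\qquad 
\tau=\sum_{i}\rho_iS(r_i)b_i+\sum_{i}S(b_i)\Lambda_iA_i(b_i-\hat b_i).\tag{1}
$$

The first sum is the proportional torque. By [2, Lemma 1], at the unit quaternion $(q_0,q)$ it equals

$$
z_\rho=-2(q_0I-S(q))Wq,\qquad W=\sum_i\rho_iS(r_i)^TS(r_i).\tag{2}
$$

Let $x$ be the rotation vector of $R$. Set $\eta_i=(\Lambda_iA_i)^{1/2}(b_i-\hat b_i)$, stack the blocks $(\Lambda_iA_i)^{1/2}S(r_i)$ into a matrix $V$, and let $A=\operatorname{diag}(A_i)$. The linearization at the target is the case $D=0$ of

$$
J\ddot x+D\dot x+Wx+V^T\eta=0,\qquad \dot\eta=-A\eta+V\dot x.\tag{3}
$$

In (3) we allow $\eta$ of any dimension and all real matrices $V$, $A=A^T\succ0$ and $D=D^T\succeq0$. The term $D\dot x$ represents an optional gyroscope. The linearization of the controller of [2] also has this form, with $A=W_\gamma$ and $V=W_\gamma^{1/2}$ in the notation of that paper. Up to a constant factor, the characteristic polynomial of (3) is

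$$
\det(sI+A)\det Z(s),\qquad Z(s)=s^2J+sD+W+sV^T(sI+A)^{-1}V.\tag{4}
$$

For $J,W\succ0$, let $\sigma^*(J,W)$ be the supremum of the rates of all systems (3) with $D=0$. The problem is to evaluate $\sigma^*$. Lemma 1 shows that this is the tuning problem for (1).

The *undamped frequencies* $\nu_1\le\nu_2\le\nu_3$ are the square roots of the eigenvalues of $J^{-1}W$. A linear change of $x$ gives $J=I$ and $W=\operatorname{diag}(\nu_j^2)$ and preserves the form (3). Hence $\sigma^*$ depends only on these frequencies.

### C. Assumptions

**A1.** Two of the $r_i$ are not collinear, $\rho_i>0$, $\Lambda_i=\Lambda_i^T\succ0$, and $A_i=P_i(\Lambda_i)$ for a polynomial $P_i$ of degree at most two that is positive on $(0,\infty)$. Such a family is called a *tuning*. Requiring degree exactly two changes no supremum, since a small quadratic term can be added.

**A2.** The gains may depend on $J$, which is symmetric positive definite.

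**A3.** The vectors used in (1) may be any fixed linear combinations of the measured ones. This needs no new sensor, because $\sum c_ib_i=R^T\sum c_ir_i$.

Assumption A3 is used only to approach $\sigma^*$ in Lemma 1. The upper bounds and Theorem 2 do not need it. If $W$ has simple eigenvalues, every tuning is almost globally stabilizing by [1, Theorem 1].

## III. Handling the Gain Matrices and Design of the Filter

### A. From a linear filter to a tuning

**Lemma 1.** *Let $W$ be given by (2). Under A1–A3, $\sigma^*(J,W)$ is the supremum of the rates of the tunings that have this $W$. The rate of a stable system (3) with $D=0$ and $k$ filter states is approached with at most $k+3$ vectors.*

*Proof.* Every tuning gives a system (3). Conversely, take a system (3) with $D=0$ and rate $\sigma>0$. After an orthogonal change of $\eta$, we have $A=\operatorname{diag}(a_1,\dots,a_k)$ with $a_1$ smallest. Let $v_l^T$ be the rows of $V$.

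First, $a_1\ge\sigma$. If $v_1=0$, then $-a_1$ is an eigenvalue. Otherwise $v_1^TZ(s)v_1\to-\infty$ as $s\downarrow-a_1$, while $Z(0)\succ0$. Hence $\det Z$ vanishes in $(-a_1,0)$.

The matrix $M=\sum\rho_ir_ir_i^T$ determines $W=\operatorname{tr}(M)I-M$. Its range $\mathcal E$ is the span of the $r_i$ and has dimension at least two. Choose a unit vector $r_l'\in\mathcal E$ orthogonal to $v_l$ and put $u_l=r_l'\times v_l$, so that $S(r_l')^Tu_l=v_l$. Give $r_l'$ a weight $\rho'>0$ and the gains

$$
A_l'=a_lI,\qquad \Lambda_l'=u_lu_l^T/a_l+\varepsilon I.
$$

For small $\rho'$, the matrix $M-\rho'\sum r_l'r_l'^T$ is positive definite on $\mathcal E$. Complete the family with an orthonormal eigenbasis of this matrix in $\mathcal E$. Use the eigenvalues as weights, with filter matrices $\sigma I$ and gains $\Lambda=\varepsilon I$.

This tuning has the same $M$, hence the same $W$. As $\varepsilon\to0$, its polynomial (4) tends to that of the given system times factors $s+a_l$ and $s+\sigma$. Its rate therefore tends to $\sigma$. ∎

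### B. Filter design

Lemmas 2–4 hold for $x\in\mathbb R^d$ with any $d$. We normalize $J=I$.

**Lemma 2.** *Let $\sigma>0$, and let $F$ be a real invertible matrix such that*

$$
F+F^T\succeq0,\qquad (I+F)(I+F)^T=I+\sigma^2W^{-1}.\tag{5}
$$

*Set*

$$
Y=\sigma F^{-1},\quad B=Y+Y^T,\quad A=\sigma I+B,\quad V=(BA^{-1})^{1/2}(A-Y).\tag{6}
$$

*Then (3) with $D=0$ has characteristic polynomial $(s+\sigma)^d\det(sI+Y)^2$.*

*Proof.* We have $B=\sigma F^{-1}(F+F^T)F^{-T}\succeq0$, so $A\succ0$ and $V$ is well defined. Consider

$$
\tilde Z(s)=(s+\sigma)(sI+Y)^T(sI+A)^{-1}(sI+Y).
$$

Use $(s+\sigma)(sI+A)^{-1}=I-B(sI+A)^{-1}$ and $sI+Y=(sI+A)-(A-Y)$. The terms linear in $s$ cancel, which leaves

$$
\tilde Z(s)=s^2I+\text{const}-(A-Y)^TB(sI+A)^{-1}(A-Y).
$$

Since $-(sI+A)^{-1}=-A^{-1}+sA^{-1}(sI+A)^{-1}$, this reads

$$
\tilde Z(s)=s^2I+\tilde Z(0)+sV^T(sI+A)^{-1}V.
$$

Moreover $\sigma^2\tilde Z(0)^{-1}=\sigma Y^{-1}AY^{-T}=FF^T+F+F^T=\sigma^2W^{-1}$. Thus $\tilde Z=Z$, and (4) gives the claim. ∎

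## IV. Analysis of the Convergence Rate

We first show that every system (3), whatever its order, satisfies an inequality version of (5). Two further lemmas reduce that inequality to a two-parameter family of matrices.

We use the finite-dimensional form of Pontryagin's theorem [10, Ch. 5]. *If $H$ is invertible and Hermitian with $d$ positive eigenvalues, and $HG$ is Hermitian, then $G$ has a complex invariant subspace of dimension $d$ on which $z^*Hz\ge0$.*

**Lemma 3.** *Suppose that (3), with $J=I$ and $D\succeq0$, has rate $\sigma>0$. Then there is a complex $d\times d$ matrix $F$, with spectral radius at most one, such that*

$$
FF^*\preceq\sigma^2W^{-1}\preceq FF^*+F+F^*.\tag{7}
$$

*In particular $F+F^*\succeq0$.*

*Proof.* In the variables $v=\dot x$ and $w=(W^{1/2}x,\eta)$, the system matrix is $-G$, where

$$
G=\begin{bmatrix}D&L^T\\-L&A_0\end{bmatrix},\qquad 
L=\begin{bmatrix}W^{1/2}\\V\end{bmatrix},\qquad 
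A_0=\begin{bmatrix}0&0\\0&A\end{bmatrix}.
$$

With $H=\operatorname{diag}(I_d,-I)$, the product $HG$ is symmetric. So $G$ has an invariant subspace of dimension $d$ on which $|w|\le|v|$. This subspace is a graph $w=Xv$ with $\|X\|\le1$, and its invariance means that

$$
A_0X-L=XY,\qquad Y:=D+L^TX.\tag{8}
$$

In the coordinates $(v,w-Xv)$, the matrix $G$ is block triangular, with diagonal blocks $Y$ and $E=A_0-XL^T$. All eigenvalues of $Y$ and $E$ therefore have real part at least $\sigma$.

Let $N=I-XX^*\succeq0$. By (8),

$$
EN=A_0-XL^T-LX^*-XDX^*.
$$

This matrix is Hermitian, so $EN=NE^*$. Hence $E$ preserves the range of $N$ and is self-adjoint there for the inner product $\langle Nz,Nz'\rangle=z'^*Nz$. Its eigenvalues on that range are real and at least $\sigma$. Consequently

$$
EN\succeq\sigma N\succeq0.\tag{9}
$$

Let $X_0$ consist of the first $d$ rows of $X$, and let $F=\sigma Y^{-1}$, whose spectral radius is at most one. The first $d$ rows of (8) give $X_0=-W^{1/2}F/\sigma$. The leading $d\times d$ block of (9), together with $D\succeq0$, gives

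$$
-X_0W^{1/2}-W^{1/2}X_0^*\succeq\sigma(I-X_0X_0^*)\succeq0.
$$

Multiplying by $W^{-1/2}$ on both sides and by $\sigma$ yields $F+F^*\succeq\sigma^2W^{-1}-FF^*\succeq0$. ∎

**Lemma 4.** *Let $T_0$ have spectral radius at most one and satisfy $T_0+T_0^*\succeq I$. Then there is a unit triangular $T$ with $T+T^*\succeq I$ and $h_j(T)\ge h_j(T_0)$ for all $j$.*

*Proof.* Let $\lambda\ne1$ be an eigenvalue of $T_0$. It satisfies $\operatorname{Re}\lambda\ge1/2$. After a unitary similarity, $T_0$ is lower triangular with $\lambda$ in position $(1,1)$. Put $\Delta=\operatorname{diag}(1/\lambda,1,\dots,1)$ and $T_1=T_0\Delta$. Since $|\lambda|\le1$, we have $T_1T_1^*\succeq T_0T_0^*$.

The matrices $T_1+T_1^*-I$ and $\Delta^*(T_0+T_0^*-I)\Delta$ agree except in position $(1,1)$. There the first has the entry $1$ and the second has $(2\operatorname{Re}\lambda-1)/|\lambda|^2\le1$. Thus $T_1+T_1^*\succeq I$.

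This step replaces $\lambda$ by $1$ and keeps the other eigenvalues. After at most $d$ steps all eigenvalues equal $1$, and a Schur form gives $T$. ∎

We now take $d=3$. For real $\alpha,\gamma$, define

$$
T(\alpha,\gamma)=\begin{bmatrix}1&0&0\\ \alpha&1&0\\ \gamma&\alpha&1\end{bmatrix},\qquad 
\mathcal D=\{(\alpha,\gamma):2\alpha^2-1\le\gamma\le1\}.
$$

For this matrix, $T+T^T-I$ has the eigenvalue $1-\gamma$ on $(1,0,-1)^T$. On the orthogonal complement it acts as $\begin{bmatrix}1+\gamma&\sqrt2\alpha\\ \sqrt2\alpha&1\end{bmatrix}$. Hence $T+T^T\succeq I$ exactly when $(\alpha,\gamma)\in\mathcal D$.

**Lemma 5.** *Let $\ell_1\ge\ell_2\ge\ell_3>0$ have product one, and put*

$$
\mu=\ell_1-\ell_2+\ell_3,\qquad \mu'=\ell_1^{-1}-\ell_2^{-1}+\ell_3^{-1}.
$$

*Then $\mu+\mu'\ge2$, and $T_\ell=T(\sqrt{\mu+\mu'-2},\,\mu-1)$ has singular values $\ell_j$. The following are equivalent:*

*(a) some complex unit triangular $T$ with singular values $\ell_j$ satisfies $T+T^*\succeq I$;*

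*(b) the parameters of $T_\ell$ lie in $\mathcal D$, that is,*

$$
\mu\le2\quad\text{and}\quad\mu+2\mu'\le4.\tag{10}
$$

*Proof.* Set $p=\sum\ell_j^2-3$ and $q=\sum\ell_j^{-2}-3$. Let $T$ be unit triangular with $T_{21}=\alpha$, $T_{32}=\beta$ and $T_{31}=\gamma$. Since $\det T=1$, its singular values are determined by the Frobenius norms of $T$ and $T^{-1}$. They equal the $\ell_j$ if and only if

$$
p=|\alpha|^2+|\beta|^2+|\gamma|^2,\qquad q=|\alpha|^2+|\beta|^2+|\gamma-\alpha\beta|^2.\tag{11}
$$

Assume (11) and put $m=|\alpha\beta|$. Then $p-q+m^2=2\operatorname{Re}(\alpha\beta\bar\gamma)$. The elementary symmetric functions of the eigenvalues of $T+T^*-I$ are $3$, $3-p$ and $1-q+m^2$. Therefore

$$
T+T^*\succeq I\iff p\le3\ \text{ and }\ q\le1+m^2.\tag{12}
$$

Also $|\gamma|^2\le p-2m$, so

$$
g(m):=(p-q+m^2)^2-4m^2(p-2m)\le0.\tag{13}
$$

We next find the roots of the monic quartic $g$. Choose $\lambda_j=\pm\ell_j$ with $\lambda_1\lambda_2\lambda_3=-1$, and put $u=\sum\lambda_j$, $u'=\sum\lambda_j^{-1}$ and $m_\lambda=u+u'-2$. Then $p+3=u^2+2u'$ and $q+3=u'^2+2u$, which gives

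$$
p=2m_\lambda+(u-1)^2,\qquad q=2m_\lambda+(u'-1)^2.\tag{14}
$$

Hence $p-q+m_\lambda^2=2m_\lambda(u-1)$ and $g(m_\lambda)=0$. The four numbers $m_\lambda=\sum\pm(\ell_j+\ell_j^{-1})-2$ are distinct for generic $\ell$. By continuity, $g(m)=\prod_\lambda(m-m_\lambda)$ for all $\ell$.

The $\log\ell_j$ sum to zero, so $\ell_j+\ell_j^{-1}$ is smallest for $j=2$. The largest root of $g$ thus comes from the signs $(+,-,+)$. It equals $m_0=\mu+\mu'-2$, and $m_0\ge\ell_3+\ell_3^{-1}-2\ge0$.

For these signs, (14) is exactly (11) for $T_\ell$. So $T_\ell$ has singular values $\ell_j$, and (b) implies (a). Conversely, (13) gives $m\le m_0$, so the condition (12) passes from $T$ to $T_\ell$. ∎

Define

$$
\bar\sigma(J,W)=\max_{(\alpha,\gamma)\in\mathcal D}\ \min_{1\le j\le3}\ \nu_j\sqrt{4h_j(T(\alpha,\gamma))^2-1}.\tag{15}
$$

The radicands are positive. Indeed, $F=2T-I$ is invertible and $F+F^T\succeq0$, so $4TT^T-I=FF^T+F+F^T\succ0$. Let $\sigma_0$ be the unique positive root of

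$$
\det(W+\sigma_0^2J)=64\det W,\tag{16}
$$

and from now on put $\ell_j=\frac12\sqrt{1+\sigma_0^2/\nu_j^2}$. Equation (16) says that $\ell_1\ell_2\ell_3=1$.

**Theorem 1.** *Let $J$ and $W$ be real symmetric positive definite $3\times3$ matrices.*

*(1) Every system (3), of any order and with any $D\succeq0$, has rate at most $\bar\sigma$. This bound is exact if the proportional gain may be lowered to any positive definite matrix:*

$$
\max_{0\prec W'\preceq W}\sigma^*(J,W')=\bar\sigma(J,W).
$$

*(2) One has $\sigma^*\le\bar\sigma\le\sigma_0$. The equality $\sigma^*=\sigma_0$ holds if and only if (10) holds, and in particular whenever $\nu_3\le3\nu_1$. In that case a filter with three states gives the characteristic polynomial $(s+\sigma_0)^9$.*

*(3) One has*

$$
\sqrt3\,\nu_1\le\sigma^*\le\bar\sigma\le\cot(\pi/14)\,\nu_1 .
$$

*If $\nu_1=\nu_2=\nu_3$, then $\sigma^*=\sqrt3\,\nu_1$. If the $\nu_j$ are proportional to $\tan((2j-1)\pi/14)$, then $\sigma^*=\cot(\pi/14)\,\nu_1$.*

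*(4) As $\nu_2/\nu_1\to\infty$, the ratio $\sigma^*/\nu_1$ tends to $\sqrt3$.*

*Proof.* Take $J=I$ and $W=\operatorname{diag}(\nu_j^2)$.

*Item (1).* Let a system (3) have rate $\sigma>0$. Take $F$ from Lemma 3 and put $T_0=(I+F)/2$. Then $I+\sigma^2W^{-1}\preceq4T_0T_0^*$, and $T_0$ satisfies the hypotheses of Lemma 4. Lemmas 4 and 5 provide $(\alpha,\gamma)\in\mathcal D$ with

$$
1+\sigma^2/\nu_j^2\le4h_j(T(\alpha,\gamma))^2,\qquad j=1,2,3.\tag{17}
$$

Hence $\sigma\le\bar\sigma$.

For the converse, take any $(\alpha,\gamma)\in\mathcal D$ and $\sigma>0$. Write $T=T(\alpha,\gamma)$ and $h_j=h_j(T)$. Choose an orthogonal $O$ with $OTT^TO^T=\operatorname{diag}(h_j^2)$, and set

$$
F=2OTO^T-I,\qquad W'=\operatorname{diag}\Big(\frac{\sigma^2}{4h_j^2-1}\Big).\tag{18}
$$

Then (5) holds for $W'$, and all eigenvalues of $F$ equal one. Lemma 2 gives the characteristic polynomial $(s+\sigma)^9$. For a maximizer of (15) and $\sigma=\bar\sigma$, we have $W'\preceq W$. No $W'\preceq W$ does better, because (15) is nondecreasing in each $\nu_j$.

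*Item (2).* At a maximizer of (15), the inequalities (17) hold with $\sigma=\bar\sigma$. Their product and $\det T=1$ give $\bar\sigma\le\sigma_0$. If $\sigma^*=\sigma_0$, all three are equalities. Then $h_j=\ell_j$, and Lemma 5 gives (10). If (10) holds, use (18) with $T=T_\ell$ and $\sigma=\sigma_0$. Then $W'=W$, so $\sigma_0$ is attained.

Now let $\nu_3\le3\nu_1$ and put $\kappa_j=\sigma_0^2/\nu_j^2$. Then $\prod(1+\kappa_j)=64$ and $\kappa_1\le9\kappa_3$. If $\kappa_1>15$, the product would exceed $16(8/3)^2>64$. If $\kappa_3<9/16$, it would be less than $(25/16)(97/16)^2<64$. Therefore

$$
5/8\le\ell_3\le1\le\ell_1\le2.
$$

This gives $\mu\le\ell_1\le2$. With $\varphi(y)=y+2/y$, it also gives

$$
\mu+2\mu'=\varphi(\ell_1)-\varphi(\ell_2)+\varphi(\ell_3)\le3-2\sqrt2+3.825<4.
$$

*Item (3).* For $\sigma=\sqrt3\,\nu_1$, take $F=\operatorname{diag}(f_j)$ with $f_j=\sqrt{1+\sigma^2/\nu_j^2}-1\in(0,1]$. Lemma 2 gives the poles $-\sigma$ and $-\sigma/f_j$, so $\sigma^*\ge\sqrt3\,\nu_1$. If the frequencies are equal, then $\sigma_0=\sqrt3\,\nu_1$ and equality follows.

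On $\mathcal D$ we have $|\alpha|,|\gamma|\le1$, so $h_1(T(\alpha,\gamma))\le h_1(T(1,1))$ by entrywise domination. For $T=T(1,1)$, the matrix $(T^TT)^{-1}$ is tridiagonal, with diagonal $(1,2,2)$ and off-diagonal entries $-1$. With $\theta_j=(2j-1)\pi/14$, its eigenvectors are $(\cos\theta_j,\cos3\theta_j,\cos5\theta_j)^T$ and its eigenvalues are $4\sin^2\theta_j$. Thus $4h_j^2-1=\cot^2\theta_j$.

The term $j=1$ of (15) now gives the upper bound. For $\nu_j=\sigma\tan\theta_j$, the construction (18) with $T(1,1)$ has $W'=W$ and attains it.

*Item (4).* Normalize $\nu_1=1$. By Item (3), it suffices to consider systems with $\nu_2\to\infty$ whose rates tend to some $\sigma>0$, and to prove $\sigma^2\le3$. The matrices given by Lemma 3 are bounded. A limit point $F$ has spectral radius at most one and satisfies

$$
FF^*\preceq\operatorname{diag}(\sigma^2,0,0)\preceq FF^*+F+F^*.
$$

The first inequality makes the last two rows of $F$ vanish. Then $F+F^*\succeq0$ forces $F=\operatorname{diag}(f,0,0)$, with $|f|\le1$. Hence $\sigma^2\le|f|^2+2\operatorname{Re}f\le3$. ∎

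*Remark 1.* The lowered matrix $W'$ in Item (1) need not come from positive weights on the available vectors. Items (2)–(4) keep $W$ unchanged, so by Lemma 1 they apply to the controller (1) itself. Under (10), at most six vectors suffice to approach $\sigma_0$.

*Remark 2.* The limit is not caused by hidden filter modes. A mode with $x=0$ is an eigenvector of $A$ in $\ker V^T$. Such modes split off orthogonally and leave a system of the form (3). Hence some mode that moves the body always has rate at most $\bar\sigma$.

*Remark 3.* The weights cannot be raised for free. Let $\bar\tau=\max_R|z_\rho|$, which is the largest initial torque when $\hat b_i(0)=b_i(0)$. By (2), a quarter turn about a unit vector $e$ gives $|e^Tz_\rho|=e^TWe$. Hence $\nu_1^2\le\bar\tau/\lambda_{\max}(J)$, and every tuning has rate at most $\cot(\pi/14)\sqrt{\bar\tau/\lambda_{\max}(J)}$.

*Remark 4.* With $d$ degrees of freedom, the matrix $T$ of Lemma 4 has determinant one and entries of modulus at most one. The same argument shows that a positive rate $\sigma$ of (3) satisfies

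$$
\det(W+\sigma^2J)\le4^d\det W,\qquad \sigma\le\nu_1\cot\frac{\pi}{4d+2}.
$$

Both bounds are attained by Lemma 2 with $F=2T-I$, where $T$ is the lower triangular matrix of ones.

## V. Control Gains Tuning and Examples

### A. Scalar gains and matrix gains

Here the vectors $r_i$ and the weights $\rho_i$ stay fixed. Gains are *scalar* if every $\Lambda_i$, and hence every $A_i$, is a multiple of $I$.

**Theorem 2.** *Assume A1 and A2.*

*(1) The scalar gains $A_i=\frac92\nu_1I$ and $\Lambda_i=\frac{10\rho_i}{9\nu_1}I$ give the rate $\frac34\nu_1$. No tuning with the same $W$ is faster by a factor greater than $\frac43\cot(\pi/14)<5.85$.*

*(2) Let $\sigma=\sqrt3\,\nu_1$ and $A_i=3\sigma I$. The rate is $\sigma$ provided that*

$$
3\sigma\sum_iS(r_i)^T\Lambda_iS(r_i)=2(\sigma^2J+W).\tag{19}
$$

*If the $r_i$ form an orthonormal basis and $\Sigma=\frac12\operatorname{tr}(J)I-J\succeq0$, as holds for every mass distribution, one may take $\Lambda_i=\frac2{3\sigma}(\sigma^2\Sigma+\rho_iI)$.*

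*(3) Let $n=2$, $r_1=(1,0,0)^T$, $r_2=(0,1,0)^T$, $\rho_1=\rho_2=1$ and $J=\operatorname{diag}(1,1,\varepsilon)$ with $0<\varepsilon<2$, so that $\nu_1=1$. Then matrix gains reach the rate $\sqrt3$, while all scalar gains have rate at most $\frac34(1-\varepsilon/2)^{-1/2}$.*

Letting $\varepsilon\to0$ shows that $3/4$ is the best universal constant for scalar gains on given vectors. It also shows that matrices can gain any factor below $4/\sqrt3>2.3$.

*Proof.* Suppose that all $A_i=aI$, and that $a\sum S(r_i)^T\Lambda_iS(r_i)$ becomes $\operatorname{diag}(c_j)$ in the coordinates where $J=I$ and $W=\operatorname{diag}(\nu_j^2)$. By (4), the poles are $-a$ and the roots of the cubics $(s+a)(s^2+\nu_j^2)+c_js$.

*Item (1).* Scale time so that $\nu_1=4/3$. Then $a=6$ and $c_j=5\nu_j^2$. With $s=u-1$, the cubics become

$$
u^3+3u^2+(6\nu_j^2-9)u+5.
$$

By the Routh–Hurwitz test their roots satisfy $\operatorname{Re}u\le0$, because $3(6\nu_j^2-9)\ge5$. For $j=1$ equality holds and two roots are imaginary. So the rate is $1=\frac34\nu_1$. Theorem 1(3) gives the comparison.

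*Item (2).* The cubics factor as $(s+\sigma)(s^2+2\sigma s+3\nu_j^2)$. All their roots have real part $-\sigma$, since $3\nu_j^2\ge\sigma^2$. For an orthonormal basis,

$$
\sum_iS(r_i)^T\Sigma S(r_i)=\operatorname{tr}(\Sigma)I-\Sigma=J,
$$

where the first equality is checked on matrices of rank one. This gives (19).

*Item (3).* Equation (19) holds with $3\sqrt3\,\Lambda_1=3\sqrt3\,\Lambda_2=\operatorname{diag}(2+3\varepsilon,2+3\varepsilon,8)$.

Now take $\Lambda_i=g_iI$ and $A_i=a_iI$, with rate $\sigma>0$. Put $k_i(s)=1+g_ia_is/(s+a_i)$. Then

$$
Z(s)=\operatorname{diag}(s^2+k_2,\ s^2+k_1,\ \varepsilon s^2+k_1+k_2).
$$

The cubic $\chi_i(s)=(s+a_i)(s^2+k_i(s))$ divides (4). Its roots sum to $-a_i$, so $a_i\ge3\sigma$. The last entry of $Z$ is therefore continuous on $[-\sigma,0]$. It is positive at $0$ and has no zero in $(-\sigma,0]$. Thus $k_i(-\sigma)\ge-\varepsilon\sigma^2/2$ for some $i$.

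For this $i$, put $\theta=1-\varepsilon/2$ and $a_i=(y+3)\sigma$, and write

$$
\chi_i(u-\sigma)=u^3+y\sigma u^2+\beta_1u+\beta_0.
$$

Then $\beta_0=\chi_i(-\sigma)\ge\theta\sigma^3(y+2)>0$. The Routh–Hurwitz test gives $y\sigma\beta_1\ge\beta_0$, so $y>0$. Evaluating at $u=\sigma$ yields

$$
(y+3)\sigma=\chi_i(0)\ge\sigma^3(1+y)+\beta_0\Big(1+\frac1y\Big)\ge\frac{2\theta\sigma^3(1+y)^2}{y}.
$$

Since $9(y+1)^2-8y(y+3)=(y-3)^2\ge0$, we obtain $\theta\sigma^2\le9/16$. ∎

### B. Examples

*The body simulated in [1].* There $J=\operatorname{diag}(0.5,0.5,1)$, $r_1=(0,0,1)^T$ and $r_2=(1,0,1)^T$. For $\rho_1=\rho_2=\rho$ and $y=\sigma_0^2/\rho$, equation (16) becomes

$$
(y+6)(y^2+5y+2)=768,\qquad y\approx5.820.
$$

Then $\ell\approx(1.889,\,0.754,\,0.702)$, $\mu\approx1.84$ and $\mu+2\mu'\approx3.09$. Condition (10) holds, so $\sigma^*=\sqrt{y\rho}$. The root $\sigma_0$ is nondecreasing in $W$. Over the range $\rho_i\le30$ used in [1], under A3 and with unrestricted filter gains, the supremum of the rate is therefore exactly $\sqrt{30y}\approx13.2$.

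The weights selected in [1] are $(22.5408,\,1.7736)$, which give $\nu_1\approx1.28$. With the gains reported there, all eigenvalues of $A$ exceed $0.4$ and

$$
Z_{22}(-0.4)\le0.08+26.0881-0.4\,(50+1.8614+13.9601)<0.
$$

That tuning, which was made for a different criterion, thus has rate below $0.4$. With the same weights, the scalar gains of Theorem 2 give about $0.96$, and $2.21<\sigma^*<5.62$.

*An extremal body.* Take the two vectors of Theorem 2(3), with

$$
\rho_1=\tan^2\frac{3\pi}{14},\qquad\rho_2=\tan^2\frac{\pi}{14},\qquad 
J=\operatorname{diag}\Big(1,\,1,\,(\rho_1+\rho_2)\cot^2\frac{5\pi}{14}\Big).
$$

This is the inertia of an elongated symmetric body, and $\nu_j=\tan((2j-1)\pi/14)$. Hence $\sigma^*=1=\cot(\pi/14)\,\nu_1$.

Now keep $J$ and $\rho_2$ fixed and let $\rho_1\to\infty$. By Theorem 1(4), $\sigma^*$ tends to $\sqrt3\tan(\pi/14)\approx0.40$. Raising a proportional weight can therefore lower the best achievable rate.

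## VI. Conclusions

For a given proportional gain, the local rate of the controller of [1] has a limit that no number of vectors and no choice of gain matrices can pass. When linear combinations of the measurements may be filtered, this limit lies between $\sqrt3$ and $\cot(\pi/14)$ times the lowest undamped frequency. It is the root of (16) exactly when (10) holds. Gain matrices can outperform scalar gains, but only by a bounded factor.

The filters that attain (16) have a pole of multiplicity nine and are therefore sensitive to errors in $J$. They serve as a benchmark for tuning procedures. The value of $\sigma^*$ when (10) fails, and the exact largest advantage of matrix gains over scalar gains, remain open.

## References

[1] L. Benziane, A. Benallegue, Y. Chitour and A. Tayebi, "Inertial vector based attitude stabilization of rigid body without angular velocity measurements," arXiv:1501.04767, 2015.

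[2] A. Tayebi, A. Roberts and A. Benallegue, "Inertial measurements based velocity-free attitude stabilization," arXiv:1203.1526, 2012.

[3] S. Berkane and A. Tayebi, "Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization," arXiv:1502.07386, 2015.

[4] M. Afshari, M. Boughellaba and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752, 2026.

[5] S. J. Cox, "Designing for optimal energy absorption, I: Lumped parameter systems," *J. Vibration and Acoustics*, vol. 120, 1998.

[6] P. Freitas and P. Lancaster, "On the optimal value of the spectral abscissa for a system of linear oscillators," *SIAM J. Matrix Anal. Appl.*, vol. 21, 1999.

[7] S. Adhikari, "Qualitative dynamic characteristics of a non-viscously damped oscillator," *Proc. R. Soc. A*, vol. 461, 2005.

[8] V. D. Blondel, M. Gürbüzbalaban, A. Megretski and M. L. Overton, "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Trans. Automat. Control*, vol. 57, 2012.

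[9] M. G. Krein and H. Langer, "On some mathematical principles in the linear theory of damped oscillations of continua," *Integral Equations Operator Theory*, vol. 1, 1978.

[10] I. Gohberg, P. Lancaster and L. Rodman, *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.
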